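# Unavoidable Complexity in Adaptive Complexity Control of Kinematic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive complexity model predictive control can simplify a knot point only if the robot is in the state prescribed by a heuristic lift. This work asks how much complexity remains under the best possible lift, and how much a library of $r$ lifts removes. We study kinematic systems that must follow a simple plan moving at a small fraction $\varepsilon$ of their speed limit. Suppose the simple states form a compact $d$-manifold, and the feasible postures over them form compact, connected, continuously varying sets. Then $d+1$ lifts keep every knot simple. If the reduction is also a smooth bundle with closed fibers and the time step is small, the least volume of simple states requiring complexity is either zero or $\Theta(\varepsilon^{\kappa_r})$. The exponent $\kappa_r\ge r$ is a topological invariant, and no finite prediction horizon improves it. For $n$ limbs with unrestricted spherical hips, $\kappa_r=2\lceil r/2\rceil$ when $r\le 2n$, and exactly $2n+1$ lifts are needed to remove all complexity.

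## I. Introduction

Robots with many joints are usually planned with reduced models, and a heuristic fills in the omitted coordinates. In the adaptive complexity model predictive control (ACMPC) of Norby, Tajbakhsh, Yang and Johnson [1], this heuristic is a lift $\psi^\dagger$, a right inverse of the reduction $\psi$. The complex model is restored wherever the lifted plan is inadmissible. The designer is free to choose the lift, and [1] mentions several templates as a possible extension. This raises a basic question: when a knot has to be complex, could a better lift, or a few lifts used together, have avoided it?

Topology suggests that one lift is not always enough. No continuous rule chooses the direction of a knee for every direction of the leg. Covering the directions with two rules does not solve the problem, because the robot must move from one rule to the other, and that motion is itself complex. A handover is free only where the rules nearly agree. These observations lead to three hypotheses:

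1. A small library removes all complexity from slow motions, however many joints the robot has.
2. With too few lifts, the remaining complexity obeys a power law in the speed, which foresight cannot improve.
3. The number of lifts needed differs from the classical number of local inverse kinematic rules.

We prove all three for kinematic models that follow the simple plan exactly. Theorem 1 establishes Hypothesis 1 with $d+1$ lifts, for compact, connected, continuously varying fibers. Theorem 6 establishes Hypothesis 2 with matching upper and lower bounds, for smooth bundles and small time steps. Theorem 9 gives an exact criterion for principal circle bundles. Theorem 10 establishes Hypothesis 3: an idealized robot with $n$ limbs needs $2n+1$ lifts, although $n+1$ local rules cover its simple states. The bound $d+1$ is therefore sharp for every even $d$.

Section II reviews earlier work and Section III fixes notation. Section IV defines libraries and a controller, which Section V analyzes. Section VI treats legged systems, and Sections VII and VIII discuss limitations and conclude.

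## II. Related Work

Templates and anchors [2] underlie controllers that mix models along the horizon, on a fixed schedule [3] or adaptively [1]. Multilevel planners likewise treat reductions as fiber bundles [4]. These methods take the maps between models as given. Here we optimize over all lifts.

Obstructions to a single continuous inverse kinematic map go back to Gottlieb [5]. Baker and Wampler [6] related such maps to repeatable tracking, and Elias and Wen [7] confined the unavoidable elbow singularity of a seven-joint arm to a half-line. The least number of open sets that carry continuous inverses and cover the task space is the Schwarz genus [8], [9]. It ignores the motion between inverses. Weighted and intertwining variants of such invariants are studied in [10], [11]. Bhattacharya and Pivtoraiko [12] use two merging inverses to reach every fiber component of a planar arm. Our fibers are connected, and the branches serve to overcome a global obstruction.

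Our main tool is the space of finite subsets. Maps into it are studied in [13]. We rely on Tuffley's results on its topology [14], [15] and Kovalev's on its geometry [16]. Tuffley also identifies the rotation action on sets of at most three points of a circle. Lemma 8 extends that description, up to homotopy, to any number of points. Our use of generic skeleta and radial extension comes from the theory of Sobolev mappings [17], [18], and the averaging in Proposition 7 is in the spirit of [19]. To our knowledge, the optimal library size and the scaling law have not been considered before.

## III. Preliminaries

Let $\mathcal X^c\subset\mathbb R^p$ be the feasible complex states, $\mathcal X^s$ the simple states, and $\psi:\mathcal X^c\to\mathcal X^s$ the reduction. The *fiber* $F_y=\psi^{-1}(y)$ holds the feasible postures over $y$. Write $d_H$ for Hausdorff distance.

**Assumption 1.** (A) $\mathcal X^s$ is a compact connected Riemannian manifold of dimension $d\ge1$, possibly with boundary, with volume normalized to one.
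(B) $\mathcal X^c$ is compact and $\psi$ is continuous.
(C) The fibers are nonempty, connected, and continuous in $y$ with respect to $d_H$.

Joint limits and obstacles are allowed as long as (C) holds. The sharp rates need more regularity.

**Assumption 2.** $\mathcal X^c$ is a smooth submanifold, and $\psi$ is a smooth fiber bundle whose fiber $F$ is a closed manifold.

Both systems are kinematic: the input selects the next state, subject to

$$\|x_{k+1}-x_k\|\le\delta,\qquad \operatorname{dist}(y_k,y_{k+1})\le\varepsilon\delta. \tag{1}$$

Thus $\delta$ is proportional to the time step and $\varepsilon$ is the speed ratio. A *plan* is an infinite sequence $(y_k)$ satisfying the second bound.

Under both assumptions, let $\rho_y$ be the path distance within $F_y$. Smoothness and compactness give constants $0<\eta\le1\le\Lambda$ with the following properties.

- **(G1)** $d_H(F_y,F_{y'})\le\Lambda\operatorname{dist}(y,y')$. If $x$ is within $\eta$ of $F_y$, it has a unique nearest point $P_yx\in F_y$, and $(y,x)\mapsto P_yx$ is Lipschitz on this domain.
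- **(G2)** $\rho_y(x,x')\le\Lambda\min\{1,\|x-x'\|\}$.
- **(G3)** If $x,x'\in F_y$ and $\operatorname{dist}(y,y')\le\eta/\Lambda$, then $\rho_{y'}(P_{y'}x,P_{y'}x')\le\rho_y(x,x')+\Lambda\operatorname{dist}(y,y')$.

For (G3), note that $P_{y'}$ stretches tangent vectors of $F_y$ by at most $1+O(\operatorname{dist}(y,y'))$.

Let $\exp_r Z$ be the space of nonempty subsets of $Z$ with at most $r$ points, with metric $d_H$. We use three published facts.

- **(F1)** If $Z$ is a finite connected cell complex, then $\exp_rZ$ is $(r-2)$-connected [15].
- **(F2)** $\exp_rS^1$ is homotopy equivalent to $S^{2\lceil r/2\rceil-1}$. It is a finite cell complex with $\exp_{r-1}S^1$ as a subcomplex [14, Thm. 4, Lem. 1].
- **(F3)** $\exp_r\mathbb R^p$ is an absolute Lipschitz retract [16, Cor. 1.2]. Hence a Lipschitz map into it from a subset of a metric space extends to the whole space, with its constant multiplied by at most some $A=A(r,p)$.

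Constants $c,C>0$ depend only on the system and on $r$.

## IV. Adaptive Complexity with a Library of Lifts

### A. Libraries and Admissibility

**Definition 1.** A *library* consists of $r$ maps $\psi^\dagger_j:\mathcal X^s\to\mathcal X^c$ with $\psi\circ\psi_j^\dagger=\mathrm{id}$. No regularity is required. Write $L(y)=\{\psi^\dagger_1(y),\dots,\psi_r^\dagger(y)\}$. Knot $k$ is *simple* if $x_k\in L(y_k)$, and *complex* otherwise.

Choosing a member of the library at each knot gives a time-varying lift, as allowed in [1]. The admissibility conditions of [1, Def. 1] then require a simplified element to be a feasible step with both ends on the lift. We do not count the two horizon endpoints, which [1] always keeps complex.

### B. The Complex Region

**Definition 2.** A *controller with horizon* $N<\infty$ chooses $x_k\in F_{y_k}$ as a function of $y_0,\dots,y_{k+N}$, and satisfies (1) for every plan. Its *complex region* $\Sigma\subset\mathcal X^s$ is the set of $y$ for which some plan produces a complex knot with $y_k=y$. Let $V_r(\varepsilon,\delta)$ be the infimum of the outer volume of $\Sigma$ over all libraries of $r$ lifts, all horizons and all controllers.

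An *$r$-section* over $G\subset\mathcal X^s$ is a continuous map $Y:G\to\exp_r\mathbb R^p$ with $Y(y)\subset F_y$. Its branches may merge and split, but cannot appear away from existing branches. Under Assumption 2, $r$-sections are the sections of a bundle with fiber $\exp_rF$.

**Definition 3.** Fix a smooth triangulation of $\mathcal X^s$. Let $\kappa_r$ be the least $j$ such that no $r$-section exists over the $j$-skeleton. Set $\kappa_r=\infty$ if one exists over all of $\mathcal X^s$.

### C. Formal Definition of the Controller

Under Assumptions 1 and 2, our upper bounds use the following controller, which has horizon zero.

> **Algorithm 1.** Choose $x_0\in L(y_0)$. For $k=0,1,\dots$:
> 1. Project $x_k$ to $x'=P_{y_{k+1}}x_k$.
> 2. Follow a shortest path in $F_{y_{k+1}}$ from $x'$ to the set $L(y_{k+1})$.
> 3. Stop on arrival or after length $\delta/2$, and call the result $x_{k+1}$.

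By (G1), it is well defined and satisfies (1) whenever $\delta\le\eta$ and $\varepsilon\le1/(2\Lambda)$.

## V. Theoretical Analysis

We first bound the size of a library that removes all complexity. We then determine the order of $V_r$, relate it to the frequency of complex knots, and treat circle fibers. Assumptions 1 and 2 are both in force after Section V-A.

### A. A Library of Size $d+1$

**Theorem 1.** *Suppose Assumption 1 holds. For every $\delta>0$ there are $\varepsilon_0>0$, a library of $d+1$ lifts, and a controller with horizon zero such that $\Sigma=\emptyset$ for all $\varepsilon\le\varepsilon_0$.*

*Proof.* Put $\tau=\delta/5$. Triangulate $\mathcal X^s$ so finely that $d_H(F_y,F_{y'})<\tau$ whenever $y,y'$ share a closed simplex. For a simplex $\sigma$, let $O_\sigma\subset\mathbb R^p$ be the union of the open $\tau$-neighborhoods of the fibers over its vertices. These neighborhoods are connected and meet each other, so $O_\sigma$ is connected. It contains $O_{\sigma'}$ for every face $\sigma'$.

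We build a continuous map $Y$ on $\mathcal X^s$ that sends each $\sigma$ into $\exp_{d+1}O_\sigma$. At a vertex, choose one point of the fiber. Suppose $Y$ is defined on the boundary of a $j$-simplex $\sigma$. The union of its values there is compact, so it lies in a finite connected polyhedron inside $O_\sigma$. Since $j-1\le d-1$, (F1) extends $Y$ over $\sigma$.

Every point of $Y(y)$ is within $2\tau$ of $F_y$. Replace each by a nearest point of $F_y$ to obtain $L(y)$. By uniform continuity, choose $\varepsilon_0$ so that $\operatorname{dist}(y,y')\le\varepsilon_0\delta$ implies $d_H(Y(y),Y(y'))\le\tau$. For such pairs, $d_H(L(y),L(y'))\le5\tau=\delta$. The controller starts in $L(y_0)$ and always moves to a nearest point of $L(y_{k+1})$. ∎

### B. Lower Bound on the Complex Region

The first lemma turns coarse continuity into an $r$-section. The second shows that the domain of such a section must miss a definite volume. Both are proved in Appendix A. Put $\alpha=\eta/(4A+2\Lambda)$.

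**Lemma 2.** *Let $0<s\le\alpha$. Suppose sets $Y(y)\in\exp_rF_y$ are given for $y\in G$ and satisfy*

$$d_H(Y(y),Y(y'))\le\alpha\,\bigl(1+\operatorname{dist}(y,y')/s\bigr). \tag{2}$$

*Then a Lipschitz $r$-section exists over the open $s$-neighborhood of $G$.*

**Lemma 3.** *Let $\kappa_r<\infty$ and $0<s\le1$. If an $r$-section exists over the open $s$-neighborhood of $G$, then $\mathcal X^s\setminus G$ has outer volume at least $cs^{\kappa_r}$.*

**Proposition 4.** *Let $\kappa_r<\infty$, $\delta\le\alpha/r$ and $\varepsilon\le1$. For every library of $r$ lifts and every controller, $\Sigma$ has outer volume at least $c\varepsilon^{\kappa_r}$, where $c$ does not depend on the horizon.*

*Proof.* Let $G=\mathcal X^s\setminus\Sigma$. For $y\in G$, let $Y(y)$ be the set of states $x_k$ produced, over all plans and times, when

$$y_k=y_{k+1}=\dots=y_{k+N}=y .$$

The constant plan shows that $Y(y)$ is nonempty, and $Y(y)\subset L(y)$ because $y\notin\Sigma$.

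Take $y,y'\in G$ and $x=x_k\in Y(y)$. Change the plan after time $k+N$ so that it reaches $y'$ in $\lceil\operatorname{dist}(y,y')/(\varepsilon\delta)\rceil$ steps and stays there. This leaves $x_k$ unchanged.

The states $x_k,\dots,x_{k+N}$ form a walk on at most $r$ points with steps of length at most $\delta$. Erasing its loops gives $\|x_{k+N}-x_k\|\le(r-1)\delta$. The state on arrival at $y'$ belongs to $Y(y')$. Using (1) during the move, and then exchanging $y$ and $y'$, gives

$$d_H(Y(y),Y(y'))\le r\delta+\operatorname{dist}(y,y')/\varepsilon .$$

This implies (2) with $s=\alpha\varepsilon$. Apply Lemmas 2 and 3. ∎

### C. The Scaling Law

**Proposition 5.** *There is a library of $r$ lifts for which Algorithm 1 has the following property, for all $\delta\le\eta$ and all $\varepsilon$ below a threshold independent of $\delta$. If $\kappa_r<\infty$, then $\Sigma$ has outer volume at most $C\varepsilon^{\kappa_r}$. Otherwise $\Sigma=\emptyset$.*

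*Proof.* Write $\kappa=\kappa_r$. Let $K$ be the $(\kappa-1)$-skeleton, or all of $\mathcal X^s$ if $\kappa=\infty$. An $r$-section over $K$ is bounded and uniformly continuous, so it satisfies (2) for small $s$. Lemma 2 therefore gives a Lipschitz $r$-section $Y$ over $K$.

*The library.* Represent points by their barycentric coordinates in the barycentric subdivision. This identification is bi-Lipschitz. Call a vertex *low* if it is the barycenter of a simplex of dimension below $\kappa$, and let $w(y)$ be the sum of the low coordinates of $y$. If $\kappa=\infty$, then $w\equiv1$. Otherwise each $d$-simplex has exactly $\kappa$ low vertices, so

$$\operatorname{vol}\{w<t\}\le Ct^\kappa. \tag{3}$$

When $w(y)>0$, set the other coordinates to zero and divide by $w(y)$. The result $\pi(y)$ lies in $K$, shares a simplex with $y$, and satisfies $\|\pi(y)-\pi(y')\|_1\le2\|y-y'\|_1/w(y)$.

Divide the segment from $\pi(y)$ to $y$ into a fixed number of equal pieces, each shorter than $\eta/\Lambda$. Project $Y(\pi(y))$ successively onto the fibers over their endpoints, and call the result $L(y)$. By (G1), there is $C_1$ such that $w$ is $C_1$-Lipschitz and

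$$d_H(L(y),L(y'))\le C_1\operatorname{dist}(y,y')/w(y)\qquad\text{if } w(y),w(y')>0. \tag{4}$$

Where $w(y)=0$, let $L(y)$ be any single point of $F_y$.

*The closed loop.* Let $g_k$ be the $\rho_{y_k}$-distance from $x_k$ to $L(y_k)$, attained at $z$. Then $g_0=0$ and $g_k\le\Lambda$.

Suppose $w(y_k),w(y_{k+1})>0$. By (G3), the projections of $x_k$ and $z$ to $F_{y_{k+1}}$ are at path distance at most $g_k+\Lambda\varepsilon\delta$. By (G1), (G2) and (4), the projection of $z$ is within path distance $\Lambda(\Lambda+C_1/w(y_k))\varepsilon\delta$ of $L(y_{k+1})$. With $C_2=\Lambda+\Lambda^2+\Lambda C_1$, it follows that

$$g_{k+1}\le\max\{0,\;g_k+C_2\varepsilon\delta/w(y_k)-\delta/2\}.$$

So while $w\ge4C_2\varepsilon$, the gap falls by at least $\delta/4$ per step until it reaches zero, and then stays zero. This takes at most $M=\lceil4\Lambda/\delta\rceil\le5\Lambda/\delta$ steps.

Put $C_3=4C_2+5\Lambda C_1$. If $w(y_k)\ge C_3\varepsilon$, then $w(y_j)\ge4C_2\varepsilon$ for $\max\{0,k-M\}\le j\le k$, and so $g_k=0$. Hence $\Sigma\subset\{w<C_3\varepsilon\}$. The claim follows from (3), or from $w\equiv1$. ∎

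Together these propositions establish Hypothesis 2.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, and fix $r$. There are $c,C,\delta_0,\varepsilon_0>0$ such that the following hold for $\delta\le\delta_0$ and $\varepsilon\le\varepsilon_0$.*

*(a) If $\kappa_r<\infty$, then $c\,\varepsilon^{\kappa_r}\le V_r(\varepsilon,\delta)\le C\varepsilon^{\kappa_r}$.*

*(b) An empty complex region is attainable with $r$ lifts if and only if $\kappa_r=\infty$.*

*(c) $\kappa_r\ge r$, and $\kappa_r=\infty$ for $r\ge d+1$.*

*Horizon zero suffices for the upper bound in (a) and for the empty region in (b).*

*Proof.* Propositions 4 and 5 give (a) and (b). By (F1), the fiber $\exp_rF$ is $(r-2)$-connected. A section can therefore be built one simplex at a time over the $(r-1)$-skeleton, which gives (c). ∎

### D. Frequency of Complex Knots

If a random plan has uniformly distributed states, Proposition 5 bounds the probability that a given knot is complex by $C\varepsilon^{\kappa_r}$. For one lift, this frequency is unavoidable even along straight motions known entirely in advance.

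**Proposition 7.** *Suppose $\mathcal X^s$ has no boundary, $\kappa_1<\infty$, and $\delta,\varepsilon$ are small. Let $y_k$ be the point at time $k$ on a geodesic, with $y_0$ uniform and initial velocity uniform in the ball of radius $\varepsilon\delta$. Then, for every Borel lift and every measurable choice of $x_k\in F_{y_k}$ satisfying (1),*

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\Pr\bigl[x_k\ne\psi^\dagger(y_k)\bigr]\ge c\,\varepsilon^{\kappa_1}.$$

*Proof.* See Appendix B. ∎

### E. One Redundant Degree of Freedom

Let $\mathbb T=\mathbb R/\mathbb Z$ act on $\exp_r\mathbb T$ by rotation. Let $\mathbb C_j$ be the complex line on which $t\in\mathbb T$ acts by $e^{2\pi ijt}$.

**Lemma 8.** *Let $S_r$ be the unit sphere of $\bigoplus_{r/2<j\le r}\mathbb C_j$. There is a $\mathbb T$-equivariant map $S_r\to\exp_r\mathbb T$ that is a homotopy equivalence.*

*Proof.* See Appendix C. ∎

**Theorem 9.** *Let $\psi$ be a principal circle bundle, with associated complex line bundle $\xi$ and Euler class $e$. Put $m=\lceil r/2\rceil$. An $r$-section exists over a subcomplex if and only if*

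$$\xi^{\otimes(\lfloor r/2\rfloor+1)}\oplus\dots\oplus\xi^{\otimes r} \tag{5}$$

*has a nowhere vanishing section there. In particular $\kappa_r\ge2m$, with equality if and only if*

$$\frac{r!}{\lfloor r/2\rfloor!}\,e^m\ne0\quad\text{in }H^{2m}(\mathcal X^s;\mathbb Z). \tag{6}$$

*Proof.* Lemma 8 induces a map from the sphere bundle of (5) to the bundle with fiber $\exp_r\mathbb T$. Over a finite complex, a map of bundles that is a homotopy equivalence on each fiber is a fiber homotopy equivalence [20, Thm. 6.3]. So one bundle has a section exactly when the other does.

The bundle (5) has complex rank $m$, so its sphere bundle has a section over the $(2m-1)$-skeleton. It has one over the $2m$-skeleton exactly when its Euler class vanishes there. That class is the left side of (6), and restriction of $H^{2m}$ to the $2m$-skeleton is injective. ∎

## VI. Application to Legged Systems

### A. Complex and Simple Systems

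Consider a limb with an unrestricted spherical hip and a bent knee. At fixed extension, its posture is a rotation. The simple model keeps only the direction from hip to foot, and omits the swivel of the knee about that direction. For $n$ limbs, with collisions ignored, the reduction is

$$\psi:SO(3)^n\times D\to(S^2)^n\times D. \tag{7}$$

Here $D$ is a point or a closed ball of further coordinates shared by both models. This is a principal $\mathbb T^n$-bundle.

### B. The Number of Lifts

**Theorem 10.** *For (7), $\kappa_r=2\lceil r/2\rceil$ if $r\le2n$, and $\kappa_r=\infty$ if $r\ge2n+1$. Thus, for small $\delta$ and $\varepsilon$, the smallest library with an empty complex region has exactly $2n+1$ lifts.*

*Proof.* Put $m=\lceil r/2\rceil$. Divide the bundle by the kernel of the sum map $\mathbb T^n\to\mathbb T$. The quotient is a circle bundle with Euler class $e=2(a_1+\dots+a_n)$, where $a_i$ generates $H^2$ of the $i$th sphere. Every $r$-section of (7) maps to an $r$-section of the quotient. If $m\le n$, then

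$$e^m=2^m\,m!\sum_{|I|=m}\ \prod_{i\in I}a_i$$

is nonzero in a torsion-free group. Theorem 9 gives $\kappa_r\le2m$.

For the reverse bound, $\mathcal X^s$ deformation retracts onto $(S^2)^n$, which has a cell structure with cells only in dimensions $0,2,\dots,2n$. By (F1), an $r$-section exists over the $(r-1)$-skeleton of this structure. Since there are no odd cells, this is also its $(2m-1)$-skeleton. By cellular approximation, the inclusion of the triangulated $(2m-1)$-skeleton is homotopic to a map into it. Pulling back the section gives $\kappa_r\ge2m$. If $r\ge2n+1$, the section exists over all of $(S^2)^n$, and hence over $\mathcal X^s$. ∎

**Table I.** Order of the least complex region for four limbs.

| Lifts $r$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9 |
|---|---|---|---|---|---|
| $V_r$ | $\varepsilon^2$ | $\varepsilon^4$ | $\varepsilon^6$ | $\varepsilon^8$ | $0$ |

An even-numbered lift never improves the order. Treating the four limbs separately would take $3^4=81$ whole-body lifts, whereas nine suffice.

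The Schwarz genus of (7) is only $n+1$. It is at most $n+1$ because $(S^2)^n$ is covered by $n+1$ open sets that contract within it. It is at least $n+1$ by the cup-length bound [8], since the $a_i$ pull back to zero rationally and $a_1\cdots a_n\neq0$. This establishes Hypothesis 3.

### C. An Explicit Library for One Limb

The following uses the familiar device of traversing a loop once early and once late. Let $[z]$ be $z$ clipped to $[0,1]$. For $t\in[0,1]$, define subsets of $\mathbb T$ by

$$H_\lambda(t)=\begin{cases}\{[(1+\lambda)t],\ [(1+\lambda)t-\lambda]\},&0\le\lambda\le1,\\ H_{2-\lambda}(t)\cup\{0\},&1\le\lambda\le2,\\ t-H_{4-\lambda}(t),&2\le\lambda\le4.\end{cases}$$

The pieces agree because $H_1(t)=\{0,2t\}$ and $H_2(t)=\{0,t\}$. The values at $t=0$ and $t=1$ coincide, and each set has at most three points. Also $H_0(t)=\{t\}$ and $H_4(t)=\{0\}$.

Let $t$ be the longitude of the limb direction, and measure the swivel from the meridian, both in turns. The swivel $t$ extends smoothly over one pole, and $-t$ over the other. Let $\lambda$ be a smooth function of latitude that rises from $0$ near the first pole to $4$ near the second. The swivel angles $2H_\lambda(t)-t$ then form a Lipschitz $3$-section over $S^2$. For small $\varepsilon$, always moving to the nearest of these postures follows every plan without a complex knot.

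## VII. Discussion

Theorem 10 also limits repeatability in the sense of [6]. For small $\delta$ and $\varepsilon$, every finite-horizon controller for (7) must use at least $2n+1$ postures over some simple state. Otherwise its own postures would form a library of $2n$ lifts with an empty complex region.

The library can also be much smaller than the genus. For the nontrivial principal circle bundle over $\mathbb{RP}^{2n}$, the square $\xi^{\otimes2}$ is trivial, so two lifts suffice by Theorem 9. Its genus is at least $n+1$, because $e^n\neq0$.

The analysis has several limits. The models are kinematic, and the plan must be followed exactly, so a planner that may detour around $\Sigma$ faces a different problem. The lifts depend only on the simple state, which excludes lifts built from a reference computed online, such as the quadruped lift in [1]. Our libraries vary regularly as sets, but individual members may be discontinuous. The frequency lower bound is proved only for one lift. For odd $d$, our results leave the worst-case library size at either $d$ or $d+1$.

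## VIII. Conclusion

For the kinematic systems studied here, some of the complexity in adaptive complexity control is forced by the reduction itself. In the smooth case, its order is determined by the first skeleton that carries no $r$-section, and no finite horizon changes that order. A library of $d+1$ lifts removes it for slow plans, and for even $d$ no smaller number works in general. Systems with inertia and contact are the natural next case.

## Appendix

### A. Proofs Required for the Lower Bound

*Proof (Lemma 2).* We may assume $G\neq\emptyset$. Let $G_0$ be a maximal subset of $G$ with pairwise distances at least $s$. By (2), $Y$ is $(2\alpha/s)$-Lipschitz on $G_0$. Use (F3) to extend it to a $(2A\alpha/s)$-Lipschitz map $\hat Y:\mathcal X^s\to\exp_r\mathbb R^p$.

A point $y$ within $s$ of $G$ is within $2s$ of $G_0$. Every point of $\hat Y(y)$ is therefore within $4A\alpha+2\Lambda s\le\eta$ of $F_y$. By (G1), $y\mapsto P_y\hat Y(y)$ is the required section. ∎

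*Proof (Lemma 3).* Write $\kappa=\kappa_r$, and let $Z$ be the complement of the open $s$-neighborhood of $G$. Choose a maximal set $z_1,\dots,z_M\in Z$ with pairwise distances at least $2s$. The open $s$-balls about these points are disjoint and miss $G$. So $\mathcal X^s\setminus G$ has outer volume at least $cMs^d$, and it suffices to show $M\ge cs^{\kappa-d}$.

Embed $\mathcal X^s$, or its double if it has boundary, in a Euclidean space with tubular projection $\Pi$. Let $h$ be a smooth map of $\mathcal X^s$ into its interior that is homotopic to the identity. For $\theta$ uniform in a small fixed ball, put $h_\theta=\Pi(h+\theta)$. These maps take values in $\mathcal X^s$, are uniformly Lipschitz, and are homotopic to the identity. Since $\Pi$ is a submersion, $h_\theta(y)$ lies in a given ball of radius $t$ with probability at most $Ct^d$, for each $y$.

Let $K$ be the $\kappa$-skeleton. If $h_\theta(K)$ missed $Z$, the pullback of the $\exp_rF$ bundle by $h_\theta|_K$ would have a section. Homotopic maps give isomorphic pullbacks, so an $r$-section would exist over $K$, a contradiction. Hence $h_\theta(K)$ always meets the $2s$-ball about some $z_i$.

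Cover $K$ by $O(s^{-\kappa})$ balls of radius $s$. If $h_\theta(K)$ meets the $2s$-ball about $z_i$, then one of their centers is mapped within $Cs$ of $z_i$. A union bound gives $1\le CMs^{d-\kappa}$. ∎

### B. Proof of the Frequency Bound

*Proof (Proposition 7).* Take $\delta\le\eta/4$, $J=\lfloor\eta/(4\delta)\rfloor$ and $s=J\varepsilon\delta$, so that $\eta\varepsilon/8\le s\le\eta\varepsilon/4$. The geodesic flow preserves Liouville measure. So for every $k$, the point $y_k$ is uniform, and $y_{k+J}$ is the image under the exponential map at $y_k$ of a uniform vector in the ball of radius $s$.

Call a pair $(y,y')$ *broken* if $\|\psi^\dagger(y)-\psi^\dagger(y')\|>\eta/4$. Let $\beta$ be the probability that $(y_k,y_{k+J})$ is broken. By (1), a broken pair makes one of these two knots complex. The limit inferior in the statement is thus at least $\beta/2$.

Let $G$ be the set of $y$ for which the probability of a broken pair, given $y_k=y$, is at most $2^{-d-4}$. Markov's inequality gives $\operatorname{vol}(\mathcal X^s\setminus G)\le2^{d+4}\beta$.

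Suppose $y,y'\in G$ are within distance $s$. Their $s$-balls share a ball of radius $s/2$. Let $v$ be the volume of a Euclidean $s$-ball. For small $s$, the shared ball has Riemannian measure at least $2^{-d-1}v$, while its points that are broken with $y$ or $y'$ have measure at most $2^{-d-2}v$. Some point is broken with neither, so $\|\psi^\dagger(y)-\psi^\dagger(y')\|\le\eta/2$.

On the open $s/2$-neighborhood of $G$, take a partition of unity $(\varphi_i)$ subordinate to $s/2$-balls with centers $z_i\in G$. The point $x(y)=\sum_i\varphi_i(y)\psi^\dagger(z_i)$ is within $\eta/2+\Lambda s/2\le\eta$ of $F_y$. Hence $P_yx(y)$ is a $1$-section there. Lemma 3 now gives $\beta\ge c\varepsilon^{\kappa_1}$. ∎

### C. Finite Subsets of the Circle

*Proof (Lemma 8).* Write $R_q=\exp_q\mathbb T$, $R_0=\emptyset$ and $m=\lceil r/2\rceil$. Let $\Gamma_q\subset\mathbb T$ be the subgroup of order $q$. Both $S_r$ and $R_r$ have the homotopy type of $S^{2m-1}$.

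*Step 1: an equivariant map exists.* The sphere $S_r$ is a finite $\mathbb T$-CW complex [21], with cells $\mathbb T/\Gamma_q\times D^j$ and $q\le r$. The number of multiples of $q$ in $(r/2,r]$ is $m_q=\lceil\lfloor r/q\rfloor/2\rceil$. The $\Gamma_q$-fixed set of $S_r$ is therefore a sphere of dimension $2m_q-1$. It contains the cell, so $j\le2m_q-2$.

The $\Gamma_q$-fixed set of $R_r$ is $\exp_{\lfloor r/q\rfloor}(\mathbb T/\Gamma_q)$, which is $(2m_q-2)$-connected by (F2). Extending an equivariant map over the cell amounts to extending a map from $\partial D^j$ into this fixed set over $D^j$. This is always possible, so we obtain an equivariant map $f:S_r\to R_r$.

*Step 2: a formula for its degree.* For $Z=S_r$ or $R_r$, the Borel fibration with fiber $Z$ over $\mathbb{CP}^\infty$ has Euler class $a(Z)u^m$, where $u$ generates $H^2(\mathbb{CP}^\infty;\mathbb Z)$. The Gysin sequence gives

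$$H^{2i}_{\mathbb T}(Z;\mathbb Z)\cong\mathbb Z/a(Z)\mathbb Z\qquad(i\ge m).$$

Naturality of transgression gives $a(R_r)=\deg f\cdot a(S_r)$. Moreover, $|a(S_r)|$ is the product of the weights, which is $r!/\lfloor r/2\rfloor!$.

*Step 3: computing $a(R_r)$.* Describe a set of exactly $q$ points, one of them marked, by reals $t_1<\dots<t_q<t_1+1$, up to a common integer shift. Use as coordinates their mean in $\mathbb T$ and the $q$ gaps, which range over an open $(q-1)$-simplex. Rotation changes only the mean. Moving the mark to the next point adds $1/q$ to the mean and permutes the gaps cyclically. Hence

$$R_q\setminus R_{q-1}\cong\mathbb T\times_{\Gamma_q}\mathbb R^{q-1},$$

where a generator of $\Gamma_q$ acts linearly with determinant $(-1)^{q-1}$. The quotient $R_q/R_{q-1}$ is the one-point compactification of this space. The Thom isomorphism then gives

$$H^j_{\mathbb T}(R_q,R_{q-1};\mathbb Z)\cong H^{j-q+1}(\Gamma_q;\tilde{\mathbb Z}),$$

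where the generator acts on $\tilde{\mathbb Z}=\mathbb Z$ by $(-1)^{q-1}$. There are two cases.

- If $q$ is odd, the group cohomology vanishes in odd degrees and is $\mathbb Z/q$ in positive even degrees.
- If $q$ is even, it vanishes in even degrees and is $\mathbb Z/2$ in positive odd degrees.

In both cases the relative group vanishes for odd $j$. The long exact sequences of the pairs therefore break into short exact sequences, and orders multiply. In large even degree,

$$|a(R_r)|=2^{\lfloor r/2\rfloor}\prod_{q\le r,\ q\text{ odd}}q=\frac{r!}{\lfloor r/2\rfloor!}=|a(S_r)| .$$

Thus $\deg f=\pm1$, and $f$ is a homotopy equivalence. ∎
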